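# The Fewest Antennas for Incoherent MIMO Radar Arrays: A Cubic Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—A known sufficient condition for the restricted isometry property (RIP) in compressive sensing-based MIMO radar requires the virtual array to have coherence at most $\epsilon$ on a grid of $N$ angles. This paper asks how many transmit and receive antennas this requirement costs in total, for grids that are uniform in $\sin\theta$. For every prime $p\ge5$, with $\epsilon=1/(p-1)$ and $N=p^3-p$, the minimum over all planar arrays is exactly $2p-1$. It is attained by two explicit thinned coprime linear arrays. More generally, as $\epsilon\to0$ with $\epsilon^2N\to\infty$, the count $(2+o(1))/\epsilon$ permitted by the Welch bound is achievable if and only if $N\le(1+o(1))\epsilon^{-3}$. When $\epsilon^3N\to\infty$, at least $(2\sqrt3-o(1))/\epsilon$ antennas are needed. The lower bounds hold for arbitrary grids.

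**Index Terms**—Collocated MIMO radar, antenna placement, coherence, Welch bound, coprime arrays.

## I. INTRODUCTION

Compressive sensing-based MIMO (CS-MIMO) radars use the sparsity of the target scene to save samples and antennas. Recovery guarantees for the virtual uniform linear array (ULA) were derived in [1], [2]. However, with $M_t$ transmitters and $M_r$ receivers, that configuration covers only $N=M_tM_r$ angles. Random arrays were analyzed in [3], where $M_tM_r$ of order $K^2\log^2N$ was shown to suffice for uniform recovery of $K$ targets. Li and Petropulu [4] gave sufficient conditions for the RIP with arbitrary arrays. The geometry enters them only through a bound $\epsilon$ on the coherence of the virtual array. They posed the problem of meeting this bound with the fewest receivers, and treated it by convex relaxation. Further placement algorithms appear in [5], [6]. These numerical methods do not identify the optimum.

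The Welch bound [7] shows that about $2/\epsilon$ antennas are necessary when $N\gg\epsilon^{-2}$. Difference sets attain the Welch bound [8], but as single arrays they have about $\epsilon^{-2}$ elements. Two copies of an array built from Katz's character sum estimate [9] handle $N\approx\epsilon^{-3}$ angles with about $8/\epsilon$ antennas. A virtual array is a sumset, so its spacings are heavily repeated. It is therefore unclear whether it can be as incoherent as an unconstrained array of $M_tM_r$ elements.

In this paper, we show that asymptotically it can, up to a grid size that is cubic in the number of antennas, and not beyond. We construct the arrays explicitly for uniform grids, and prove lower bounds for every geometry. For an infinite family of parameters the two agree exactly. This also solves the selection problem of [4] in those instances.

Our two arrays are individually classical. One is Montgomery's Gauss sum construction for Turán's power sum problem, and the other is Bose's Sidon set [10]; see [11] for both. Their combination follows the idea of multiplying relative difference sets with a common forbidden subgroup [12]. It is related to tensor products of mutually unbiased bases and frames [13], and to coprime arrays [14]. The lower bounds adapt the methods of [7], [15] to Kronecker products. To our knowledge, the resulting exact antenna count and the cubic threshold are new.

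Section II states the model and the design problem. Section III contains the construction, the lower bounds and the antenna counts. Section IV works out an example, and Section V concludes.

## II. SIGNAL MODEL

We adopt the collocated MIMO radar of [4]. The received samples obey $\mathbf z=\Psi\mathbf s+\mathbf n$, where $\mathbf s$ is $K$-sparse and $\mathbf n$ is noise. The column of $\Psi$ for delay $\tau$, angle $\theta$ and Doppler frequency $f$ is
$$\mathbf v_r(\theta)\otimes\mathbf D(f)\otimes[\mathbf X_\tau\mathbf v_t(\theta)].$$
Here $\mathbf X_\tau$ holds the delayed Gaussian waveforms and $\mathbf D(f)$ is the Doppler vector. Write $e(t)\triangleq\exp(j2\pi t)$. An antenna at $\mathbf d\in\mathbb R^2$ contributes the entry $e(\mathbf d^T[\cos\theta,\sin\theta]^T/\lambda)$ to the steering vector $\mathbf v_t(\theta)$ or $\mathbf v_r(\theta)$, where $\lambda$ is the wavelength.

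For an angular grid $\Theta=\{\theta_1,\dots,\theta_N\}$, define the unit vectors $\mathbf a_n\triangleq\mathbf v_t(\theta_n)/\sqrt{M_t}$ and $\mathbf b_n\triangleq\mathbf v_r(\theta_n)/\sqrt{M_r}$. The coherence of the virtual array is
$$\mu\triangleq\max_{n\ne l}|\langle\mathbf a_n,\mathbf a_l\rangle|\,|\langle\mathbf b_n,\mathbf b_l\rangle| .$$
In the notation of [4], $\mu=\beta_\Theta(M_t,M_r)/(M_tM_r)$.

Theorem 1 of [4] gives three conditions under which the normalized $\Psi$ has, with high probability, the RIP of order $K$ with parameter $\delta_K$. Two concern the samples and pulses. The only one that involves the arrays is [4, (21b)], which reads
$$\mu\le\epsilon,\qquad \epsilon=\frac{\delta_K}{2K}. \tag{1}$$
Let $M\triangleq M_t+M_r$. We denote by $M^\star(\Theta,\epsilon)$, or simply $M^\star$, the least $M$ for which some pair of planar arrays has $\mu\le\epsilon$.

We call $\Theta$ *uniform* if $\sin\theta_{n+1}-\sin\theta_n=\Delta>0$ for all $n$. On such a grid we will use linear arrays, specified by an integer $N_0\ge N$ and sets $\mathcal T,\mathcal R\subset\{0,\dots,N_0-1\}$. An element $t$ of either set stands for an antenna at $[0,\,t\lambda/(N_0\Delta)]^T$. Each aperture is thus less than $\lambda/\Delta$, and for $\Delta=2/N_0$ the antennas lie on the half-wavelength lattice. For these arrays,
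$$\langle\mathbf a_n,\mathbf a_l\rangle\langle\mathbf b_n,\mathbf b_l\rangle=\frac{S_t(l-n)\,S_r(l-n)}{M_tM_r}, \tag{2}$$
where $S_t(\nu)\triangleq\sum_{t\in\mathcal T}e(\nu t/N_0)$ and $S_r(\nu)\triangleq\sum_{r\in\mathcal R}e(\nu r/N_0)$ are the two beampatterns.

## III. MAIN RESULTS

We begin with a lemma for the lower bounds. Its content is classical [15], and we include a direct proof.

**Lemma 1:** Let $\mathbf a_1,\dots,\mathbf a_N\in\mathbb C^d$ be unit vectors and $x_{nl}\triangleq|\langle\mathbf a_n,\mathbf a_l\rangle|^2$. With the convention $0^0=1$, the $N\times N$ matrices with entries
$$x_{nl}^{i+1}-\frac{i+1}{d+i}\,x_{nl}^{i}\qquad(i=0,1,\dots), \tag{3a}$$
$$x_{nl}^2-\frac{4x_{nl}}{d+2}+\frac{2}{(d+1)(d+2)} \tag{3b}$$
are positive semidefinite (PSD).

*Proof:* Put $\mathbf A_n\triangleq\mathbf a_n\mathbf a_n^H$. For real $c_n$, let $\Gamma_i\triangleq\sum_nc_n\mathbf A_n^{\otimes i}$, so that $\|\Gamma_i\|_F^2=\sum_{n,l}c_nc_lx_{nl}^i$. Let $\Pi$ be the orthogonal projection onto the symmetric tensors of order $i+1$. Since $\Gamma_{i+1}=\Gamma_{i+1}\Pi$,
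$$\|\Gamma_i\|_F^2=\operatorname{tr}[\Gamma_{i+1}(\Gamma_i\otimes\mathbf I)]\le\|\Gamma_{i+1}\|_F\,\|\Pi(\Gamma_i\otimes\mathbf I)\|_F .$$
On tensors that are symmetric in the first $i$ factors, $\Pi$ acts as $(\mathbf I+\sum_{s\le i}\mathbf W_s)/(i+1)$, where $\mathbf W_s$ swaps factor $s$ with the last factor. The partial trace of $\mathbf W_s$ over the last factor is the identity. Therefore
$$\|\Pi(\Gamma_i\otimes\mathbf I)\|_F^2=\operatorname{tr}[\Pi(\Gamma_i^2\otimes\mathbf I)]=\frac{d+i}{i+1}\|\Gamma_i\|_F^2 .$$
Together these give $\|\Gamma_{i+1}\|_F^2\ge\frac{i+1}{d+i}\|\Gamma_i\|_F^2$, which proves (3a).

For (3b), take $\Pi=(\mathbf I+\mathbf W_1)/2$ and define the Hermitian matrices
$$\mathbf E_n\triangleq\mathbf A_n\otimes\mathbf A_n-\frac{2(\mathbf A_n\otimes\mathbf I+\mathbf I\otimes\mathbf A_n)\Pi}{d+2}+\frac{2\Pi}{(d+1)(d+2)} .$$
Over either factor, the three terms have partial traces $\mathbf A_n$, $-\mathbf A_n-\mathbf I/(d+2)$ and $\mathbf I/(d+2)$. These sum to zero. Since also $\Pi\mathbf E_n=\mathbf E_n$, we get $\operatorname{tr}[\mathbf E_n\mathbf E_l]=\operatorname{tr}[\mathbf E_n(\mathbf A_l\otimes\mathbf A_l)]$, which equals (3b). Hence (3b) is a Gram matrix. ∎

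### A. The Beampatterns of Two Thinned Coprime Arrays

Let $p$ be an odd prime and $q$ a prime power such that
$$p-1\mid q-1,\qquad p\nmid q+1. \tag{4}$$
This forces $q\ge p$. The main case is $q=p$, and every power of $p$ also qualifies. Fix a primitive root $g$ modulo $p$ and a generator $\omega$ of $\mathbb F_{q^2}^*$. Define
$$\begin{aligned}
\mathcal A&\triangleq\{((p-1)g^i+pi)\bmod p(p-1):\ 0\le i\le p-2\},\\
\mathcal B&\triangleq\{\log_\omega(\omega+c)\bmod (p-1)(q+1):\ c\in\mathbb F_q\},
\end{aligned}$$
and take
$$N_0=p(p-1)(q+1),\qquad\mathcal T=(q+1)\mathcal A,\qquad\mathcal R=p\,\mathcal B. \tag{5}$$
The arrays are thus subsets of two ULAs with the coprime spacings $q+1$ and $p$.

The elements of $\mathcal A$ are distinct and nonzero modulo $p$, so $|\mathcal T|=p-1$ and $0\notin\mathcal T$. The transmit pattern is the Gauss sum
$$S_t(\nu)=\sum_{z\in\mathbb F_p^*}\psi(z)\,e(\nu z/p),\qquad\psi(g^i)\triangleq e\Big(\frac{\nu i}{p-1}\Big). \tag{6}$$

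For the receive pattern, let $z\in\mathbb F_{q^2}\setminus\mathbb F_q$. Since $\{1,z\}$ is a basis over $\mathbb F_q$, the equation $\omega+c=z(\omega+c')$ has exactly one solution $(c,c')\in\mathbb F_q^2$, and $c\ne c'$. By counting, the $q^2-q$ ratios $(\omega+c)/(\omega+c')$ with $c\neq c'$ cover $\mathbb F_{q^2}\setminus\mathbb F_q$ exactly once. As $\mathbb F_q^*$ is generated by $\omega^{q+1}$, the logarithms in $\mathcal B$ are distinct modulo $q+1$. Hence $|\mathcal R|=q$.

By (4), the rule $\chi(\omega^b)\triangleq e\big(\nu b/((p-1)(q+1))\big)$ defines a character of $\mathbb F_{q^2}^*$. It is trivial on $\mathbb F_q^*$ exactly when $p-1\mid\nu$. We have $S_r(\nu)=\sum_c\chi(\omega+c)$, and so
$$|S_r(\nu)|^2=q+\sum_{z\in\mathbb F_{q^2}^*}\chi(z)-\sum_{z\in\mathbb F_q^*}\chi(z). \tag{7}$$

Now let $0<|\nu|<N_0$. If $\nu=(p-1)k$, then $k$ is not divisible by both $p$ and $q+1$. This leaves four cases.

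*Case (i)* $p-1\nmid\nu$: The character $\psi$ is nontrivial, so $|S_t(\nu)|$ is $\sqrt p$ or $0$. Both sums in (7) vanish, so $|S_r(\nu)|=\sqrt q$.

*Case (ii)* $\nu=(p-1)k$ with $p\nmid k$ and $q+1\nmid k$: Here (6) gives $S_t(\nu)=-1$, and (7) gives $|S_r(\nu)|=1$.

*Case (iii)* $\nu=(p-1)k$ with $p\mid k$: The transmit array has a grating lobe, $S_t(\nu)=p-1$, while $|S_r(\nu)|=1$.

*Case (iv)* $\nu=(p-1)k$ with $q+1\mid k$: The receive array has a grating lobe, $S_r(\nu)=q$, while $S_t(\nu)=-1$.

Every grating lobe of one array therefore falls on a near-null of the other.

**Theorem 1:** Let $p,q$ satisfy (4), and let $\Theta$ be uniform with $N\le p(p-1)(q+1)$.

(a) If $q=p$, the arrays (5) have $M_t=p-1$, $M_r=p$ and $\mu\le1/(p-1)$.

(b) For any such $q$, adding a transmitter at $t=0$ gives $M_t=p$, $M_r=q$ and $\mu\le(1+p^{-1/2})/\sqrt{M_tM_r}$.

*Proof:* For $q=p$, the product $|S_tS_r|$ is at most $p$, $1$, $p-1$ and $p$ in the four cases. Part (a) follows from (2). The extra transmitter replaces $S_t$ by $S_t+1$. The four bounds then become $(\sqrt p+1)\sqrt q$, $0$, $p$ and $0$. Since $p\le q$, the first is the largest, and (b) follows. ∎

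*Remark 1:* In (a) with $N=N_0$, the RIP constants of the matrix with columns $\mathbf b_n\otimes\mathbf a_n$ are known exactly. Geršgorin's theorem bounds the constant of order $K$ by $(K-1)/(p-1)$. By Case (iv), $p$ columns spaced $p^2-1$ apart have all mutual inner products equal to $-1/(p-1)$. The bound is therefore attained for every $K\le p$.

### B. Lower Bounds for Arbitrary Arrays

The next theorem uses only the Kronecker structure of the virtual array. It thus covers every geometry and grid, as well as tapered or directional elements. Let $D_i(d)\triangleq\binom{d+i-1}{i}$.

**Theorem 2:** For any $N\ge2$ pairs of unit vectors $\mathbf a_n\in\mathbb C^{M_t}$, $\mathbf b_n\in\mathbb C^{M_r}$, and all integers $i,k\ge0$,
$$\mu^2\ge\frac{(i+1)(k+1)}{(M_t+i)(M_r+k)}-\frac{D_i(M_t)D_k(M_r)}{N}. \tag{8}$$
Moreover, with $\alpha_t\triangleq2/(M_t+1)$ and $\alpha_r\triangleq2/(M_r+1)$,
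$$\mu^2\ge\frac{3-\alpha_t-\alpha_r}{(M_t+2)(M_r+2)}-\frac{2(M+4)}{N}. \tag{9}$$

*Proof:* Let $x$ and $y$ be the PSD matrices with entries $|\langle\mathbf a_n,\mathbf a_l\rangle|^2$ and $|\langle\mathbf b_n,\mathbf b_l\rangle|^2$. In this proof all products are entrywise, constants denote constant matrices, and $\operatorname{avg}$ is the mean of the $N^2$ entries. Entrywise products of PSD matrices are PSD, and a PSD matrix has nonnegative mean.

Put $m_{i,k}\triangleq\operatorname{avg}(x^iy^k)$. Multiplying (3a) by powers of the other matrix gives
$$m_{i+1,k}\ge\frac{i+1}{M_t+i}\,m_{i,k},\qquad m_{i,k+1}\ge\frac{k+1}{M_r+k}\,m_{i,k}.$$
Starting from $m_{0,0}=1$, we obtain $m_{i,k}\ge1/(D_i(M_t)D_k(M_r))$. Off the diagonal $xy\le\mu^2$, and on it $x=y=1$. Hence
$$\frac{(i+1)(k+1)}{(M_t+i)(M_r+k)}\,m_{i,k}\le m_{i+1,k+1}\le\mu^2m_{i,k}+\frac1N .$$
Dividing by $m_{i,k}$ proves (8).

For (9), set $\xi\triangleq(M_t+2)x$ and $\eta\triangleq(M_r+2)y$. By (3a) with $i=0$ and by (3b), the matrices
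$$F_1\triangleq\xi-1,\qquad F_2\triangleq\xi^2-4\xi+2+\alpha_t$$
are PSD. So are $G_1$ and $G_2$, defined likewise from $\eta$ and $\alpha_r$. With $u\triangleq\xi\eta$ and $s\triangleq\xi+\eta$, expansion gives
$$\begin{aligned}
u\big(s-\tfrac52\big)-\tfrac12(s-1)^2={}&F_2G_1+F_1G_2+\tfrac12(F_2+G_2)+\tfrac92F_1G_1\\
&+\big(\tfrac32-\alpha_r\big)F_1+\big(\tfrac32-\alpha_t\big)G_1-\tfrac12(\alpha_t+\alpha_r).
\end{aligned} \tag{10}$$
Since $\alpha_t,\alpha_r\le1$, the mean of (10) is at least $-(\alpha_t+\alpha_r)/2$. Also $\operatorname{avg}(u)\ge1$, because $u=(F_1+1)(G_1+1)$.

Let $c\triangleq(M_t+2)(M_r+2)\mu^2$. If $c>3$, then (9) is immediate. Otherwise, add $u(3-c)/2$ to (10) to obtain
$$H\triangleq u\big(s-1-\tfrac c2\big)-\tfrac12(s-1)^2,\qquad \operatorname{avg}(H)\ge\tfrac12(3-c-\alpha_t-\alpha_r).$$
Off the diagonal, $0\le u\le c$. For fixed $s$, the expression $H$ is affine in $u$. It equals $-(s-1)^2/2$ at $u=0$ and $-(s-1-c)^2/2$ at $u=c$. Thus $H\le0$ off the diagonal. On the diagonal $H\le us$, so
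$$\operatorname{avg}(H)\le(M_t+2)(M_r+2)(M+4)/N .$$
Comparing the two bounds on $\operatorname{avg}(H)$ proves (9). ∎

Two instances of (8) will be used repeatedly:
$$\mu^2\ge\frac1{M_tM_r}-\frac1N, \tag{11a}$$
$$\mu^2\ge\frac{2}{(M_t+1)M_r}-\frac{M_t}{N}. \tag{11b}$$
The first is a slightly weakened Welch bound. For large $M_t$, the second overtakes it at $N\approx M_t^2M_r$. For unconstrained vectors in $\mathbb C^{M_tM_r}$, the corresponding transition occurs only at $N\approx M_t^2M_r^2$.

### C. The Minimum Number of Antennas

We now match the construction with the lower bounds.

**Theorem 3:** Let $p\ge5$ be prime, and let $\Theta$ be uniform with
$$\frac{p(p-1)^3}{p-2}<N\le p^3-p. \tag{12}$$
Then $M^\star\big(\Theta,\frac1{p-1}\big)=2p-1$, and the arrays of Theorem 1(a) attain the minimum.

*Proof:* The range (12) contains $p^3-p$ because $(p-1)^2<(p+1)(p-2)$. Theorem 1(a) gives $M^\star\le2p-1$.

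Suppose that $M\le2p-2$. By symmetry we may take $M_t\le M_r$, so $M_t\le p-1$. The integers $M_t+1$ and $M_r$ sum to at most $2p-1$, so their product is at most $p(p-1)$. By (11b) and (12),
$$\mu^2\ge\frac{2}{p(p-1)}-\frac{p-1}{N}>\frac{2}{p(p-1)}-\frac{p-2}{p(p-1)^2}=\frac1{(p-1)^2}.$$
Hence no such pair of arrays is feasible. ∎

*Remark 2:* Under the hypotheses of Theorem 3, fix the transmit array as in (5) with $q=p$. The nonconvex receiver selection problem [4, (23)], with $\delta_K/(2K)=1/(p-1)$, then has optimal value $M_r=p$. The set $\mathcal R$ is a global minimizer.

**Theorem 4:** Let $\epsilon\to0$, and let the grids be uniform with $\epsilon^2N\to\infty$ and $\epsilon^3N\to\rho\in[0,\infty]$.

(a) If $\rho\le1$, then $\epsilon M^\star\to2$.

(b) If $1<\rho<\infty$, let $\sigma>1$ solve $\sigma^2+\sigma^3/\rho=2$. Then
$$2\sigma\le\liminf\epsilon M^\star\le\limsup\epsilon M^\star\le2\rho^{1/3}.$$

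(c) If $\rho=\infty$, then $\liminf\epsilon M^\star\ge2\sqrt3$.

The lower bounds also hold for nonuniform grids.

*Proof:* Let $p$ be the least prime with $p-1\ge\max\{1/\epsilon,N^{1/3}\}$. Theorem 1(a) gives $M^\star\le2p-1$. For finite $\rho$, the prime number theorem gives $\epsilon p\to\max\{1,\rho^{1/3}\}$. This proves the upper bounds.

For the lower bounds, take optimal arrays with $M_t\le M_r$. It suffices to consider subsequences along which $\epsilon M/2$ has a finite limit $\kappa$. By (11a),
$$M^2/4\ge M_tM_r\ge(\epsilon^2+1/N)^{-1}=(1-o(1))\epsilon^{-2}.$$
Thus $\kappa\ge1$, which completes (a). Since $M=O(1/\epsilon)$, this also shows that $M_t,M_r\to\infty$.

Next, (11b) gives $\epsilon^2\ge8/(M+1)^2-M/(2N)$. Dividing by $\epsilon^2$ and taking limits yields $\kappa^2+\kappa^3/\rho\ge2$. The left side increases with $\kappa$, and for $\rho>1$ it is less than $2$ at $\kappa=1$. This proves (b).

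Finally, divide (9) by $\epsilon^2$ and use $(M_t+2)(M_r+2)\le(M+4)^2/4$. For $\rho=\infty$ the limit is $1\ge3/\kappa^2$, which proves (c). ∎

In terms of (1), and for $N\gg(K/\delta_K)^2$, a total of $(4+o(1))K/\delta_K$ antennas suffices exactly when $N\le(8+o(1))(K/\delta_K)^3$.

*Remark 3:* The threshold has an analogue for arrays of unequal size. Let $M_t\le M_r$ and $M_t\to\infty$. By (11b), $M_tM_r\mu^2\le1+o(1)$ forces $N\le(1+o(1))M_t^2M_r$. Theorem 1(b) reaches this limit for the sizes $(M_t,M_r)=(p,q)$ that satisfy (4).

*Remark 4:* The two arrays must be designed together. By (11b) with $M_r=1$, a single array of $d$ elements has squared coherence at least $2/(d+1)-d/N$. Suppose that $M_t,M_r\to\infty$ and $N\gg M^2$. The product of the two individual coherences is then at least $(2-o(1))/\sqrt{M_tM_r}$. Controlling the two peak sidelobes separately, or using identical arrays, therefore loses at least a factor of $2$ against the Welch bound.

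For much larger grids, the higher-order cases of (8) take over.

**Theorem 5:** For every grid and every $\epsilon\le1/5$,
$$M^\star>\frac k\epsilon,\qquad k\triangleq\left\lfloor\frac{\ln(\epsilon^2N)}{2\ln(4/\epsilon)}\right\rfloor .$$

*Proof:* We may assume $k\ge1$. Suppose that $\mu\le\epsilon$ and $M\le k/\epsilon$. Both $D_k(M_t)$ and $D_k(M_r)$ are at most $(3(M+k)/k)^k\le(4/\epsilon)^k$. Their product is thus at most $\epsilon^2N$. Now (8) with $i=k$ gives
$$2\epsilon^2\ge\frac{(k+1)^2}{(M/2+k)^2}>\frac{4\epsilon^2}{(1+2\epsilon)^2}>2\epsilon^2,$$
a contradiction. ∎

*Remark 5:* For every $d$ there are $d$ unimodular numbers whose power sums of orders $1,\dots,N-1$ have modulus at most $\sqrt{6d\ln N}$ [16]. Using them for both arrays gives $M^\star\le2\lceil6\epsilon^{-1}\ln N\rceil$ on uniform grids. For fixed $\epsilon\le1/5$, the minimum therefore has order $\log N$. Bounds that see only the dimension $M_tM_r$ give just $\sqrt{\log N}$.

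## IV. AN EXAMPLE

Take $K=3$ and $\delta_K=0.6$, so that $\epsilon=0.1$. Let $N=1320$ angles cover $\sin\theta\in[-1,1)$ uniformly. We apply (5) with $p=q=11$, $g=2$ and $\omega^2=4\omega+9$. In units of $\lambda/2$, the positions are
$$\begin{aligned}
\mathcal T&=12\cdot\{3,8,10,31,37,45,46,49,62,94\},\\
\mathcal R&=11\cdot\{1,27,55,58,65,66,71,80,98,100,117\}.
\end{aligned}$$
These $21$ antennas have $\mu=0.1$. A virtual ULA for the same grid needs $73$ antennas. By (11a), a radar with one transmitter needs at least $93$ receivers.

The Welch bound alone does not exclude a design with $10+10$ antennas. However, (11b) shows that any $20$ antennas in the plane have
$$\mu^2\ge\frac2{110}-\frac{10}{1320}>0.0106 .$$
By Theorem 3, $21$ is the minimum for every uniform grid with $1223\le N\le1320$.

## V. CONCLUSIONS

We have found the fewest antennas that meet the array condition of [4] on uniform grids. The answer is exact for an infinite family of parameters, and asymptotically exact for $\epsilon^{-2}\ll N\le\epsilon^{-3}$. In that range, thinned coprime arrays asymptotically attain the Welch bound. Once $N$ exceeds $\epsilon^{-3}$ by a fixed factor, no geometry does.

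These optimality statements concern the on-grid coherence, which gives a sufficient but not a necessary condition for the RIP. We have not determined the best constant above the cubic threshold, or when $N$ is comparable to $\epsilon^{-2}$.
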